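# The minimax balanced error of classification rules learned from a mixture with unknown varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $N$ is drawn from a mixture of two arbitrary distributions, and the vector of concentrations is known only to lie in a given set $\mathcal W\subset[0,1]^N$. We seek the best rule in a nondegenerate family of Vapnik–Chervonenkis dimension $d$. The classes have equal a priori probabilities, and errors are counted up to an interchange of their names. For every $\mathcal W$ we show that the minimax excess error at confidence level $1-\delta\ge 7/8$ lies between $c\tau$ and $C\tau\,(1+\tau\ln\ln(16+N/d))$, where $c$ and $C$ are absolute constants. Here $\tau$ is the critical gap between the biases of two coins, one for each class, at which $N$ tosses carry $d+\ln(1/\delta)$ units of Kullback–Leibler information against a fair coin under the least favorable prior on $\mathcal W$. We evaluate $\tau$ up to constants for five kinds of knowledge about the concentrations.

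2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62C20, 68Q32.

*Key words and phrases.* Mixtures with varying concentrations, unknown concentrations, weak supervision, minimax risk, reverse hypercontractivity.

## 1. Introduction

We study how to separate two classes of objects by an observed characteristic $\xi$ when no member of the learning sample need have a known class. The rule is selected from a given family $\mathcal G$. The simplest family consists of the threshold-based rules, which split the objects according to whether $\xi\le t$ or $\xi>t$.

Let $w_j$ be the concentration of the first class at the $j$th observation. Ivan'ko and Maĭboroda [11] showed that known varying concentrations can replace class labels. For smooth densities they estimate the best threshold at the rate $N^{-1/3}$ by minimizing an empirical risk, and at the rate $N^{-2/5}$ by using kernel estimators. Both methods use weights computed from the $w_j$.

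Often much less is known. Suppose that a marker of an infection is measured in people whose diagnoses are unavailable. We may know only that members of one household share the same risk, or that the prevalence on one day is correlated with the prevalence on the next. Each such statement says that $w=(w_1,\dots,w_N)$ belongs to some set $\mathcal W$. Complete labeling, known concentrations, and known class counts in groups are statements of the same kind. We ask how accurately one can learn from a given $\mathcal W$.

For the balanced error, counted up to the names of the classes, the answer comes from a coin-tossing problem. Replace each characteristic by the toss of a coin whose bias depends on the class. Let $\tau$ be the gap between the two biases at which the tosses carry $d+\ln(1/\delta)$ units of information against a fair coin, where $d$ is the Vapnik–Chervonenkis (VC) dimension of $\mathcal G$. If $\mathcal G$ contains two different nontrivial partitions and $\delta\le1/8$, we prove that the minimax excess error $R$ at confidence level $1-\delta$ satisfies

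$$c\tau\le R\le C\tau\bigl(1+\tau\ln\ln(16+N/d)\bigr).\tag{1}$$

Nothing is assumed about $\mathcal W$ or about the two distributions. In particular, $R$ has the exact order $\tau$ whenever $\tau\le1/\ln\ln(16+N/d)$.

It is not evident that detecting a difference between two coins should suffice for learning. A test for the coins says nothing about small nonzero gaps, and it gives no estimate of the error of a rule. Indeed, that error is in general not identifiable. We therefore compare two rules by looking for a linear combination of their indicators that behaves like a fair coin. The main technical result, Lemma 4.3, is a uniform law of large numbers over a VC family for a nonlinear statistic of the whole sample.

Earlier work deals with particular sets $\mathcal W$. The rate $\sqrt{d/N}$ for labeled samples is classical [7]. Risk bounds for groups with known, unequal class proportions are given in [13, 19]. For two groups with unknown unequal proportions, the balanced error can be minimized by treating the group as the label [15]; see also [16]. Pairs of objects from the same class are studied in [3]. For many small groups, identifiability and consistent estimation are established in [20, 17]. Minimax rates are known for two-state hidden Markov chains with a finite alphabet [1], and for Gaussian low-rank matrices [5], which are analogous to case (b) of Theorem 3.3 below. We know of no earlier result that covers an arbitrary $\mathcal W$. The sources of the tools used in the proofs are indicated in Section 4.

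## 2. The setting of the problem

The characteristic takes values in a measurable space $\mathcal X$ whose points are measurable. Its distributions $H_1$ and $H_2$ in the two classes are unknown. The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has the distribution

$$P_j=w_jH_1+(1-w_j)H_2 .$$

The vector $w$ is an unknown element of a known nonempty set $\mathcal W\subset[0,1]^N$. Put

$$\bar w=\frac1N\sum_j w_j,\qquad \Delta(w)=\frac1N\sum_j(w_j-\bar w)^2,\qquad \nu=H_1-H_2 .$$

A rule is a measurable set $g\subset\mathcal X$. If the classes have equal a priori probabilities and the objects with $\xi\in g$ are assigned to the first class, the probability of error is $(1-\nu(g))/2$. Under the better of the two ways to name the parts, it is

$$L(g)=\tfrac12\bigl(1-|\nu(g)|\bigr).$$

We say that an estimator $\hat g$ has *accuracy* $\varepsilon\ge 0$ if

$$\mathsf P\Bigl\{L(\hat g)>\inf_{g\in\mathcal G}L(g)+\varepsilon\Bigr\}\le\delta\quad\text{for all }H_1,\ H_2,\text{ and }w\in\mathcal W .$$

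The minimax excess error $R=R(\mathcal G,\mathcal W,\delta)$ is the infimum of the attainable accuracies. Estimators may be randomized and may take values outside $\mathcal G$.

*Remark 2.1.* Replace $H_1,H_2$ by two other distributions on the same straight line, and replace $w$ by the corresponding affine image. The law of the data does not change, while $\nu$ is multiplied by a constant of either sign. The minimizers of $L$ are preserved. The names of the classes and the best rules for unequal a priori probabilities need not be. This is why we use $L$. By Hoeffding's inequality, $C\varepsilon^{-2}\ln(1/\delta)$ further labeled objects from each class suffice, whatever $d$ is, to name the parts with an extra error of at most $\varepsilon$, with probability at least $1-\delta$.

*Remark 2.2.* A vector $w\in\{0,1\}^N$ lists the true classes. By conditioning, our upper bound therefore applies to dependent random classes, provided that the characteristics are conditionally independent with distributions $H_1,H_2$. One adds to $\delta$ the probability that the vector of classes falls outside $\mathcal W$.

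We now describe the coin problem. For $v\in[-1,1]^N$, let $Q_v$ be the law of independent signs $z_j=\pm1$ with means $v_j$, and let $\mathsf E_v$ be the corresponding expectation. Write $K(Q)$ for the Kullback–Leibler divergence $\int\ln(dQ/dQ_0)\,dQ$. Put

$$\mathcal U=\{w-a\mathbf 1:\ w\in\mathcal W,\ 0\le a\le1\},\qquad \mathbf 1=(1,\dots,1).$$

If the coins of the two classes have means $\theta(1-a)$ and $-\theta a$, the tosses have the law $Q_{\theta u}$ with $u=w-a\mathbf 1$. For $0\le\theta\le1$ and $x>0$, define

$$I(\theta)=\inf_\pi K\Bigl(\int Q_{\theta u}\,\pi(du)\Bigr),\qquad \tau(x)=\sup\{\theta\in[0,1]:I(\theta)\le x\},\tag{2}$$

where $\pi$ runs over the finitely supported probability measures on $\mathcal U$. These functions depend on $\mathcal W$ only. Since $I(\theta)\le N\theta^2$, we have $\tau(x)>0$.

Every function $F$ on $\{-1,1\}^N$ is identified with its multilinear extension $F(v)=\mathsf E_vF$ to $[-1,1]^N$. Our estimator depends on such a function and on a number $\theta\in(0,1]$. For $g,g'\in\mathcal G$ and $|b|\le 2$, let $x(g',g,b)\in\mathbb R^N$ have the coordinates

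$$\psi(\xi_j)-\frac1N\sum_{i=1}^N\psi(\xi_i),\qquad\text{where }\psi=\mathbb 1_{g'}-b\,\mathbb 1_g .$$

These coordinates do not exceed $3$ in absolute value. The *minimal inhomogeneity estimator* is

$$\hat g=\operatorname*{argmin}_{g\in\mathcal G}S_N(g),\qquad S_N(g)=\max_{g'\in\mathcal G}\ \min_{|b|\le1+\theta}\ \max_{|s|\le1/12}F\bigl(s\,x(g',g,b)\bigr).\tag{3}$$

A rule enters (3) only through its trace on the sample, so all extrema are attained. Ties are broken by a fixed enumeration of $\mathcal G$.

## 3. Main results

The following conditions are assumed throughout.

(A) The family $\mathcal G$ is countable and has finite VC dimension $d$, and $0<\delta\le1/8$.

(B) The family $\mathcal G$ contains two sets, different from $\varnothing$ and $\mathcal X$, that are neither equal nor complementary.

Countability serves only to ensure measurability. For threshold-based rules one may take rational thresholds, which does not change $\inf L$; then both conditions on $\mathcal G$ hold with $d=1$.

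The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Put

$$D=d+\ln(1/\delta),\qquad \tau=\tau(D),\qquad \ell=\ln\ln(16+N/D).$$

Note that $D\ge3$ and $\ell\ge1$.

**Theorem 3.1.** *Under conditions* (A) *and* (B), *$R\ge c\tau$ for every $N$ and every $\mathcal W$.*

**Theorem 3.2.** *Under conditions* (A) *and* (B), *for every $N$ and every $\mathcal W$ there are $F$ and $\theta$, depending only on $\mathcal W$, $d$, and $\delta$, such that the estimator* (3) *has accuracy $C\tau(1+\tau\ell)$.*

*Remark 3.1.* These theorems give (1), and $R\asymp\tau$ whenever $\tau\ell\le1$. Since $R\le1/2$, they also give $c\tau\le R\le C\tau\sqrt\ell$ for all values of $\tau$.

In the next theorem, "groups" form a known partition of $\{1,\dots,N\}$ into sets of the same size $k\ge2$.

**Theorem 3.3.** *In each of the following cases, $\tau\asymp\min(1,r)$ with the stated $r$. Consequently, $R\asymp r$ whenever $r\ell\le1$.*

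(a) *(A list of candidates.) The set $\mathcal W$ consists of $M\ge1$ vectors with $\Delta(w)=\Delta>0$ whose centered versions $w-\bar w\mathbf 1$ are pairwise orthogonal. Then*
$$r=\Bigl(\frac{D+\ln M}{N\Delta}\Bigr)^{1/2}.$$

(b) *(Unknown concentrations in groups.) The number of groups is even, $0<\Delta\le1/4$, and $\mathcal W$ consists of all $w$ that are constant in each group and satisfy $\Delta(w)\ge\Delta$. Then*
$$r=\Delta^{-1/2}\max\Bigl\{\Bigl(\frac DN\Bigr)^{1/2},\Bigl(\frac D{Nk}\Bigr)^{1/4}\Bigr\}.$$

(c) *(Serial correlation.) The number $N$ is divisible by $8$, $0<\gamma\le1/8$, and $\mathcal W$ consists of all $w$ with $N^{-1}\sum_j(w_j-\bar w)(w_{j+1}-\bar w)\ge\gamma$, where $w_{N+1}=w_1$. Then*
$$r=\gamma^{-1/2}(D/N)^{1/4}.$$

(d) *(Equal known counts.) There are at least two groups, $k$ is even, and $\mathcal W$ consists of all $w\in\{0,1\}^N$ with exactly $k/2$ ones in each group. Then*
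$$r=(Dk/N)^{1/4}.$$

(e) *(Known parities.) There are at least eight groups, and $\mathcal W$ consists of all $w\in\{0,1\}^N$ with $1/4\le\bar w\le3/4$ and an even number of zeros in each group. Then*
$$r=(D/N)^{1/(2k)}.$$

*Remark 3.2.* Case (a) with $M=1$ is the model of [11]. By (b), ignorance of the concentrations costs only a constant factor as long as the number of groups is $O(D)$. In case (d) all groups have the same class proportion, so weights of the kind used in [11] cannot be formed from these proportions. Learning is nevertheless possible.

## 4. Proof of theorems

Multiplying the coordinates by independent signs of mean $\rho\in[0,1]$ turns $Q_v$ into $Q_{\rho v}$. This operation multiplies $K(Q)$ by at most $\rho^2$, for every $N$ and every law $Q$ on $\{-1,1\}^N$; this is the strong data processing inequality of Ahlswede and Gács [2]. Hence

$$I(\rho\theta)\le\rho^2I(\theta),\qquad \tau(\kappa^2x)\le\kappa\,\tau(x)\quad(\kappa\ge1).\tag{4}$$

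In particular, $I(\theta)<x$ for $\theta<\tau(x)$, and $I(\theta)>x$ for $\tau(x)<\theta\le1$.

*Proof of Theorem 3.1.* Fix $\theta\in(0,1]$ and $\pi$ as in (2). Put $Q=\int Q_{\theta u}\,\pi(du)$ and $h=dQ/dQ_0$. For each $u$ in the support of $\pi$, fix a representation $u=w-a\mathbf 1$. Call a random sign *biased* if it has mean $\theta(1-a)$ in the first class and $-\theta a$ in the second. When $(w,a)$ is drawn according to $\pi$, the biased signs of the $N$ objects have the law $Q$.

In both constructions below, $\nu$ does not depend on $(w,a)$. The accuracy of an estimator is therefore preserved when $(w,a)$ is drawn at random.

First we treat the dependence on $\delta$. The two sets in (B) cut $\mathcal X$ into at least three nonempty cells. Thus there are points $x_1,x_2,x_3$ such that one member of $\mathcal G$ separates $x_1$ from the other two, and another separates $x_2$ from the other two. Give each object signs $z,z'$ that are independent within each class. Let its characteristic be $x_1$ if $z=1$, $x_2$ if $(z,z')=(-1,1)$, and $x_3$ otherwise.

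Under the first hypothesis, $z$ is biased and $z'$ is fair. Under the second, their roles are exchanged. The corresponding differences $H_1-H_2$ are

$$\nu=\tfrac\theta4(2,-1,-1),\qquad \nu'=\tfrac\theta4(0,1,-1).$$

The suprema of $|\nu|$ and $|\nu'|$ over $\mathcal G$ are $\theta/2$ and $\theta/4$, whereas $|\nu(g)|+|\nu'(g)|\le\theta/2$ for every set $g$. So the two excess errors of any rule add up to at least $\theta/8$. An estimator of accuracy less than $\theta/16$ therefore gives a test between $Q\otimes Q_0$ and $Q_0\otimes Q$ with both error probabilities at most $\delta$.

By the Cauchy–Schwarz inequality, the Hellinger affinity of these two laws is then at most $2\sqrt\delta$. This affinity equals $(\mathsf E_0\sqrt h)^2$, which is at least $e^{-K(Q)}$ by Jensen's inequality. Hence $K(Q)\ge\frac12\ln\frac1{4\delta}\ge\frac16\ln\frac1\delta$. Since $\pi$ and $\theta$ are arbitrary,

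$$R\ge\tfrac1{16}\,\tau\bigl(\tfrac16\ln(1/\delta)\bigr).\tag{5}$$

Now let $d\ge100$ and $m=\lfloor d/2\rfloor$. Take points $x_{i,e}$, $1\le i\le m$, $e=\pm1$, that are shattered by $\mathcal G$. For $\omega\in\{-1,1\}^m$, let the characteristic be $x_{i,\omega_iz}$, where $i$ is uniform and $z$ is an independent biased sign. Then

$$\nu(g)=\frac\theta{2m}\sum_{i=1}^m\omega_i\,y_i(g),\qquad y_i(g)=\mathbb 1_g(x_{i,1})-\mathbb 1_g(x_{i,-1}),$$

and $\sup_{\mathcal G}|\nu|=\theta/2$. The event $E$ that the excess error of $\hat g$ is at most $\theta/8$ is $\{|\sum_i\omega_iy_i(\hat g)|\ge m/2\}$.

Let $\omega$ be uniform, and let $\mathsf P$ be the joint law of $\omega$ and the data. Let $\mathsf P^0$ be the law under which the data are uniform and independent of $\omega$. The divergence of $\mathsf P$ from $\mathsf P^0$ equals $K(Q)$, and $\mathsf P^0(E)\le2e^{-m/8}$ by Hoeffding's inequality. Data processing gives

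$$\mathsf P(E)\,(m/8-\ln2)\le K(Q)+\ln2 .$$

If $K(Q)\le d/100$, this yields $\mathsf P(E)<1/2$. Thus

$$R\ge\tfrac18\,\tau(d/100).\tag{6}$$

If $d\ge\max(100,\ln(1/\delta))$, then $D\le2d$ and we use (6). Otherwise $D\le51\ln(1/\delta)$ and we use (5). In both cases, (4) gives $R\ge c\tau$. □

*Proof of Theorem 3.2.* We need three lemmas. The first turns information into a smooth statistic. Its proof combines Csiszár's information projection [6], a variant of Borell's reverse hypercontractivity [4], and the entropy proof of Chang's inequality [9]. The smoothing of tests by reverse hypercontractivity is also used in [12].

**Lemma 4.1.** *Let $0<\theta\le1/5$ and $I(\theta)\ge\Lambda\ge4$. There is a multilinear function $F$ such that*

$$F(4\theta u)-F(0)\ge\Lambda/2\quad\text{for all }u\in\mathcal U,\tag{7}$$

*and $\|\nabla F\|_2\le\sqrt{2\Lambda}$, $\|\nabla F\|_\infty\le2\theta$ throughout $[-1,1]^N$.*

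*Proof.* Let $Q^*$ minimize $K$ over the closed convex hull of $\{Q_{\theta u}:u\in\mathcal U\}$, and put $h=dQ^*/dQ_0$. Then $h\ge(1-\theta)^N>0$ and $K(Q^*)=I(\theta)$. Differentiating $K((1-t)Q^*+tQ_{\theta u})$ at $t=0$, we get

$$\mathsf E_{\theta u}\ln h\ge K(Q^*)\ge\Lambda,\qquad u\in\mathcal U.\tag{8}$$

For a function $f$ on the vertices, put $Tf(z)=f(z/2)$. This is the average of $f$ after the coordinates of $z$ are multiplied by independent signs of mean $1/2$. Hence $\mathsf E_{2v}Tf=\mathsf E_vf$. We claim that, for $f>0$ and $\|v\|_\infty\le1/2$,

$$\mathsf E_{2v}\frac1{Tf}\le\exp(-\mathsf E_v\ln f).\tag{9}$$

For $N=1$ we may take $f(z)=1+sz$ with $|s|<1$. The logarithm of the ratio of the two sides of (9) is

$$\ln\frac{1-sv}{1-s^2/4}+\frac12\ln(1-s^2)+v\operatorname{artanh}s\le\sum_{l\ge1}s^{2l}\Bigl(\frac1{l4^l}-\frac1{2l}+\frac{|v|}{2l+1}\Bigr)\le0,$$

where we used $\ln(1-sv)\le-sv$.

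For general $N$, write $T=T_N\cdots T_1$, where $T_j$ acts on the $j$th coordinate. Let $\mathsf H_j$ be the harmonic mean in this coordinate under $Q_{2v}$, and let $\mathsf G_j$ be the geometric mean under $Q_v$. We have proved that $\mathsf H_jT_jf\ge\mathsf G_jf$. Concavity of the geometric mean gives $\mathsf G_jT_if\ge T_i\mathsf G_jf$ for $i\ne j$. Therefore

$$\mathsf H_1\cdots\mathsf H_N\,T_N\cdots T_1f\ge\mathsf H_1\cdots\mathsf H_{N-1}\,T_{N-1}\cdots T_1\mathsf G_Nf,$$

and (9) follows by induction.

Now define, on the vertices,

$$f=\min\bigl\{1,\ e^{-\Lambda}\max(1,Th)\bigr\},\qquad F=\ln Tf .$$

Since $\mathsf E_0Th=1$, Jensen's inequality gives $F(0)\le\ln\mathsf E_0f\le\ln2-\Lambda$. Also $-\ln f\le e^\Lambda/Th$. By Jensen's inequality, (9), and (8),

$$F(4\theta u)\ge\mathsf E_{2\theta u}\ln f\ge-e^\Lambda\,\mathsf E_{2\theta u}\frac1{Th}\ge-1 .$$

This proves (7).

Changing one coordinate multiplies each density $dQ_{\theta u}/dQ_0$ by a factor in $[1/\beta,\beta]$, where $\beta=(1+\theta)/(1-\theta)\le3/2$. This property is preserved by mixtures, limits, the operator $T$, and truncation. So it holds for $Tf$, and $|\partial_jF|\le\frac12\ln\beta\le2\theta$ at the vertices.

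Fix a vertex $z$, and put $x=z/2$ and $t_j=\partial_jf(x)/f(x)$. The law with density $f/f(x)$ with respect to $Q_x$ has divergence at most $\Lambda$ from $Q_x$, because $e^{-\Lambda}\le f\le1$. Its $j$th coordinate has mean $x_j+(1-x_j^2)t_j=x_j+\frac34t_j$. The divergence from a product measure is at least the sum of the divergences of the marginals. Pinsker's inequality thus gives

$$\frac12\sum_j\Bigl(\frac34t_j\Bigr)^2\le\Lambda .$$

Changing $z_j$ multiplies $Tf(z)$ by $1-z_jt_j\in[1/\beta,\beta]$. Hence $|\partial_jF(z)|\le\beta|t_j|/2$, and $\|\nabla F(z)\|_2^2\le2\Lambda$. Finally, $\nabla F(v)=\mathsf E_v\nabla F$, so both gradient bounds extend to the whole cube. □

In the next two lemmas, $F$ is any multilinear function such that $\|\nabla F\|_2\le\sigma$ and $\|\nabla F\|_\infty\le\eta$ on the cube, where $\sigma,\eta>0$. The first is a discrete counterpart of an observation of Schechtman [18] about Gaussian vectors. We prove it by the time reversal argument of Lyons and Zheng [14].

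**Lemma 4.2.** *Let $(X_j,Y_j)$, $1\le j\le N$, be independent pairs with values in $[-1/4,1/4]^2$. Suppose that $\mathsf EX_j=\mathsf EY_j$ and $\mathsf E|X_j-Y_j|\le m$ for all $j$. Then, for every real $\lambda$,*

$$\mathsf E\,e^{\lambda(F(X)-F(Y))}\le\exp\bigl(4m\lambda^2\sigma^2e^{2|\lambda|\eta}\bigr).$$

*Proof.* Let $U_j$ be uniform on $[-1,1]$, independent of each other and of the pairs. Put $z_j=\operatorname{sign}(X_j-U_j)$ and $z_j'=\operatorname{sign}(Y_j-U_j)$. By multilinearity, $F(X)-F(Y)$ is the conditional expectation of $F(z)-F(z')$. By Jensen's inequality, it suffices to prove the bound for the latter difference.

The signs $z_j,z_j'$ have a common mean $v_j\in[-1/4,1/4]$, and they differ with probability $q_j\le\frac12\min(m,\frac12)$. These two numbers determine their joint law.

Let $Z(t)$ be the stationary Markov chain in which the coordinates are independently resampled from the marginals of $Q_v$ at rates $r_j$, where

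$$1-e^{-r_j}=\frac{2q_j}{1-v_j^2}\le\frac{16}{15}\min\Bigl(m,\frac12\Bigr).$$

Then $(Z(1),Z(0))$ has the same law as $(z,z')$. Moreover $r_j\le16m/7$, so the $j$th coordinate changes sign at a rate $\alpha_j(Z(t))\le\frac58r_j\le2m$.

For a function $G$ on the vertices, let $\mathsf d_jG$ be its increment when the $j$th sign is changed. Put

$$B(G)=\int_0^1\sum_j\alpha_j(Z(t))\bigl(e^{\mathsf d_jG(Z(t))}-1\bigr)\,dt .$$

The exponential martingale of the chain shows that $\exp\{G(Z(1))-G(Z(0))-B(G)\}$ has mean one. The chain is reversible, so $\exp\{G(Z(0))-G(Z(1))-B(G)\}$ also has mean one. Take $G=\lambda F$ in the first expression and $G=-\lambda F$ in the second. By the Cauchy–Schwarz inequality,

$$\mathsf E\exp\Bigl\{\lambda\bigl(F(Z(1))-F(Z(0))\bigr)-\int_0^1\sum_j\alpha_j\bigl(\cosh(\lambda\,\mathsf d_jF)-1\bigr)\,dt\Bigr\}\le1 .$$

Since $|\mathsf d_jF|=2|\partial_jF|$ and $\cosh y-1\le y^2e^{|y|}/2$, the integral is at most $4m\lambda^2\sigma^2e^{2|\lambda|\eta}$. □

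Let $\Phi$ be the family of functions $\varphi=s_1\mathbb 1_g+s_2\mathbb 1_{g'}+s_3$ with $g,g'\in\mathcal G$, $|s_i|\le1$, and $|\varphi|\le1/4$. Write $\varphi(\xi)=(\varphi(\xi_1),\dots,\varphi(\xi_N))$, and put

$$\Phi_v=\{\varphi\in\Phi:\ \mathsf E\varphi(\xi)=v\}.$$

**Lemma 4.3.** *For each fixed $v$ with $\Phi_v\ne\varnothing$, with probability at least $1-e^{-2D}$,*

$$\sup_{\varphi\in\Phi_v}|F(\varphi(\xi))-F(v)|\le C\bigl(\sigma\sqrt D+\eta D\ell\bigr).$$

*Proof.* Put $\mu=H_1+H_2$, so that $P_j\le\mu$ for all $j$. By Haussler's theorem [8], $\mathcal G$ has an $m$-net in $L^1(\mu)$ of size at most $(C/m)^d$ for $0<m\le1$. Hence $\Phi_v$ contains an $m$-net of size at most $(C/m)^{5d}$.

Put $n=16+N/D$ and $m_i=\exp(-2^i)$ for $i\ge-1$. Let $J$ be the first index with $m_J\le n^{-4}$; then $J+1\le C\ell$. For $0\le i\le J$, let $\varphi_i$ be a point nearest to $\varphi$ in a fixed $m_i$-net of $\Phi_v$. We pass from $F(v)$ to $F(\varphi(\xi))$ through the values $F(\varphi_i(\xi))$, with the convention $\varphi_{-1}(\xi)=v$.

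At level $i$ there are at most $\exp(CD2^i)$ increments $F(\varphi_i(\xi))-F(\varphi_{i-1}(\xi))$. All the vectors involved have mean $v$, so Lemma 4.2 applies with $m=2m_{i-1}$. Take

$$\lambda_i=\min\bigl\{\sqrt D\,\sigma^{-1}m_{i-1}^{-1/4},\ 2^{i-3}\eta^{-1}\bigr\}.$$

Then $e^{2\lambda_i\eta}\le m_{i-1}^{-1/2}$, and the bound of Lemma 4.2 at $\pm\lambda_i$ is at most $e^{8D}$. By Markov's inequality and a union bound, outside an event of probability $2^{-i-2}e^{-2D}$ all increments at level $i$ are bounded in absolute value by

$$CD2^i/\lambda_i\le C\bigl(\sigma\sqrt D\,2^im_{i-1}^{1/4}+\eta D\bigr).$$

Summing over $i$, we find that with probability at least $1-e^{-2D}/2$,

$$\sup_{\varphi\in\Phi_v}|F(\varphi_J(\xi))-F(v)|\le C\bigl(\sigma\sqrt D+\eta D\ell\bigr).\tag{10}$$

It remains to compare $\varphi$ with $\varphi_J$. Let $\mathcal A$ be the family of Boolean combinations of four members of $\mathcal G$ that have $\mu$-measure at most $n^{-3}$. The set $A=\{|\varphi-\varphi_J|>1/n\}$ belongs to $\mathcal A$, and

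$$|F(\varphi(\xi))-F(\varphi_J(\xi))|\le\eta\sum_j|\varphi-\varphi_J|(\xi_j)\le\eta\bigl(D+\#\{j:\xi_j\in A\}\bigr).\tag{11}$$

Let $t=\lceil C_0D\rceil$, where $C_0$ is a large absolute constant. We show that, with probability at least $1-e^{-2D}/2$, no member of $\mathcal A$ contains $t$ observations. We may assume that $t\le N$.

Fix $t$ indices. Form an array with $t$ rows and $q=\lceil n^2\rceil$ columns. Its first column consists of the chosen observations, and each row is completed by independent copies of its first entry. Suppose that some $A\in\mathcal A$ contains the first column. Given that column, this $A$ misses all other entries with probability at least $2^{-t}$, because $(q-1)n^{-3}\le1/2$.

By Sauer's lemma, $\mathcal A$ has at most $2^{16}(etq/D)^{4D}$ traces on the positions of the array. There are $q^t$ ways to select one position in each row, and by exchangeability they are all equally likely to be traces. Finally, there are $\binom Nt\le(eN/t)^t\le n^t$ choices of the indices. So the probability that some member of $\mathcal A$ contains $t$ observations is at most

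$$(2n)^t\,2^{16}(etq/D)^{4D}q^{-t}\le2^{16}q^{4D-t/8}\le e^{-2D}/2 .$$

Here we used $2n\le q^{3/4}$ and, for large $C_0$, $(et/D)^{4D}\le2^t\le q^{t/8}$. Together with (10) and (11), this proves the lemma. □

*Continuation of the proof of Theorem 3.2.* Put

$$\kappa=C_2(1+\tau\ell),\qquad\Lambda=\kappa^2D,\qquad\theta=2\kappa\tau,$$

where the absolute constant $C_2\ge2$ is chosen below. We prove that the accuracy $25\theta$ is attained. If $\theta>1/48$, every estimator has this accuracy, and any admissible parameters may be used in (3). So let $\theta\le1/48$. By (4), $\tau(\Lambda)\le\kappa\tau<\theta$, whence $I(\theta)>\Lambda$. Take $F$ from Lemma 4.1.

Fix $H_1,H_2$, and $w\in\mathcal W$. Put $u=w-\bar w\mathbf 1\in\mathcal U$ and $\bar P=N^{-1}\sum_jP_j$. With probability at least $1-e^{-2D}$,

$$\sup_{g\in\mathcal G}\Bigl|\frac1N\sum_j\mathbb 1_g(\xi_j)-\bar P(g)\Bigr|\le C\sqrt{D/N}.\tag{12}$$

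This is the VC bound for the expected supremum [21, Section 8.3], combined with the bounded differences inequality. Its proof by symmetrization uses only the independence of the observations.

For $\psi=\mathbb 1_{g'}-b\mathbb 1_g$ and $s$ as in (3), the function $\varphi=s(\psi-\int\psi\,d\bar P)$ belongs to $\Phi$, and

$$\mathsf E\varphi(\xi)=s\,\nu(\psi)\,u,\qquad\text{where }\nu(\psi)=\nu(g')-b\,\nu(g).$$

On the event (12), $\|s\,x(g',g,b)-\varphi(\xi)\|_2\le C\sqrt D$. Apply Lemma 4.3 with $\sigma=\sqrt{2\Lambda}$ and $\eta=2\theta$ to the two vectors $v=0$ and $v=4\theta u$. With probability at least $1-3e^{-2D}\ge1-\delta$, we obtain

$$\bigl|F(s\,x(g',g,b))-F(s\nu(\psi)u)\bigr|\le\Omega\quad\text{whenever }s\nu(\psi)\in\{0,4\theta\},\tag{13}$$

where

$$\Omega=C_1\bigl(\sqrt{\Lambda D}+\theta D\ell\bigr)=C_1\kappa D(1+2\tau\ell)$$

and $C_1$ does not depend on $C_2$. Choose $C_2=8C_1+2$. Then $2\Omega<\Lambda/2$. Assume from now on that (13) holds.

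Put $V=\sup_{\mathcal G}|\nu|$. If $V=0$, there is nothing to prove. Otherwise choose $g^*\in\mathcal G$ with $(1+\theta)|\nu(g^*)|\ge V$. For every $g'$, the value $b=\nu(g')/\nu(g^*)$ is allowed in (3) and gives $\nu(\psi)=0$. Thus (13) applies for all $s$, and

$$S_N(g^*)\le F(0)+\Omega .$$

Now let $g\in\mathcal G$ satisfy $|\nu(g)|<V-49\theta$. Choose $g'$ with $|\nu(g')|>|\nu(g)|+49\theta$. For every $|b|\le1+\theta$ we have $|\nu(\psi)|\ge48\theta$, so the value $s=4\theta/\nu(\psi)$ is allowed in (3). By (13) and (7),

$$S_N(g)\ge F(4\theta u)-\Omega\ge F(0)+\Lambda/2-\Omega>S_N(g^*).$$

Such a $g$ cannot minimize $S_N$. Hence $|\nu(\hat g)|\ge V-49\theta$, and the excess error is at most $25\theta=50C_2\tau(1+\tau\ell)$. □

*Proof of Theorem 3.3.* We use standard tools of minimax testing; compare [10]. The variational formula for the divergence gives, for every function $f$,

$$I(\theta)\ge\inf_{u\in\mathcal U}\mathsf E_{\theta u}f-\ln\mathsf E_0e^f.\tag{14}$$

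Let $h$ be the density of $\int Q_{\theta u}\,\pi(du)$ with respect to $Q_0$, and let $u,u'$ be independent with law $\pi$. Jensen's inequality gives

$$I(\theta)\le\ln\mathsf E_0h^2=\ln\mathsf E\prod_j(1+\theta^2u_ju_j')\le\ln\mathsf E\,e^{\theta^2\langle u,u'\rangle}.\tag{15}$$

For a symmetric matrix $A$ with zero diagonal, one has $\ln\mathsf E_0e^{t\langle z,Az\rangle}\le Ct^2\|A\|_F^2$ for $|t|\le c/\|A\|$, where the norms are the Frobenius and operator norms [21, Section 6.2]. If $\langle u,Au\rangle\ge q>0$ on $\mathcal U$, then (14), optimized over $t$, yields

$$I(\theta)\ge c\min\bigl\{\theta^4q^2/\|A\|_F^2,\ \theta^2q/\|A\|\bigr\}.\tag{16}$$

In each case we bound $I$ on both sides. The assertion about $\tau$ then follows from (2) and $D\ge3$.

(a) In (14), take $f=\theta\max_{w\in\mathcal W}\langle w-\bar w\mathbf 1,z\rangle$. In (15), take the uniform law on the centered vectors. This gives

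$$\tfrac12\theta^2N\Delta-\ln M\le I(\theta)\le\ln\bigl(1+e^{\theta^2N\Delta}/M\bigr).$$

(b) Let $A_{ij}=1$ if $i\ne j$ belong to the same group, and let $A_{ij}=0$ otherwise. Then $\langle u,Au\rangle=(k-1)\|u\|_2^2\ge(k-1)N\Delta$, $\|A\|_F^2=N(k-1)$, and $\|A\|=k-1$. By (16),

$$I(\theta)\ge c\min\{\theta^4Nk\Delta^2,\ \theta^2N\Delta\}.$$

For the reverse bound, take $a=1/2$ and arrange the groups in pairs. In each pair, put $u_j=\sqrt\Delta$ on one group and $u_j=-\sqrt\Delta$ on the other. For a single such vector, (15) gives $I(\theta)\le\theta^2N\Delta$. If the orientations of the pairs are independent and uniform, then $\langle u,u'\rangle$ is $2k\Delta$ times a sum of $N/(2k)$ independent fair signs. In this case (15) gives $I(\theta)\le\theta^4Nk\Delta^2$.

(c) Let $A$ be the adjacency matrix of the cycle of length $N$. Then $\langle u,Au\rangle\ge2N\gamma+2N(\bar w-a)^2$, $\|A\|_F^2=2N$, and $\|A\|=2$. So $I(\theta)\ge c\theta^4N\gamma^2$.

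For the reverse bound, use the random vector from (b) with consecutive groups of size $4$ and $\Delta=2\gamma$. At least three quarters of the products $u_ju_{j+1}$ equal $2\gamma$, and the others equal $-2\gamma$. Hence $u+\frac12\mathbf 1\in\mathcal W$, and $I(\theta)\le16\theta^4N\gamma^2$.

(d) Let $A$ be as in (b), and let $A_0$ have all off-diagonal entries equal to one and zero diagonal. Put $A'=\frac{k-1}{N-1}A_0-A$. With $\epsilon=\frac12-a$, we have

$$\langle u,Au\rangle=N(k-1)\epsilon^2-N/4,\qquad\langle u,A_0u\rangle=N(N-1)\epsilon^2-N/4 .$$

Thus $\langle u,A'u\rangle\ge N/8$. Also $\|A'\|_F^2\le2Nk$ and $\|A'\|\le2k$, so (16) gives $I(\theta)\ge c\theta^4N/k$.

For the reverse bound, take $a=1/2$ and $w$ uniform on $\mathcal W$. Put $y=2w-\mathbf 1$. Within a group, $\prod_j(1+ty_j)=(1-t^2)^{k/2}$. By symmetry, a product of an odd number of distinct $y_j$ in the group has mean zero, and a product of $2l$ of them has mean $(-1)^l\binom{k/2}l/\binom k{2l}$. By Parseval's identity, each group contributes to $\mathsf E_0h^2$ the factor

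$$\sum_{l=0}^{k/2}\Bigl(\frac\theta2\Bigr)^{4l}\binom{k/2}l^2\Big/\binom k{2l}\le\frac1{1-\theta^4/16}.$$

Hence $I(\theta)\le C\theta^4N/k$.

(e) Let $B=N/k$, and number the positions in each group from $1$ to $k$. For $S\subset\{1,\dots,k\}$, let $m_S$ be the average over the groups of $\prod_{i\in S}u_i$. The product of the numbers $2w_i-1=2u_i+2a-1$ over any group equals one, so

$$1=\sum_S2^{|S|}(2a-1)^{k-|S|}m_S .$$

If $|2a-1|\le3/4$, it follows that $|m_S|\ge3^{-k}/4$ for some nonempty $S$. Otherwise $|\bar w-a|\ge1/8$, and the same conclusion holds for a singleton. Put $t=(\theta/3)^k/4$ and apply (14) to

$$f=t\max_{S\ne\varnothing}\Bigl|\sum_{\text{groups}}\ \prod_{i\in S}z_i\Bigr| .$$

We have $\mathsf E_{\theta u}f\ge Bt^2$ and $\mathsf E_0e^f\le2^{k+1}e^{Bt^2/2}$.

For the reverse bound, take $a=1/2$ and let $w$ be uniform among all vectors with the prescribed parities. Then $\mathsf E_0h^2=(1+(\theta/2)^{2k})^B$. By Chebyshev's inequality, $1/4\le\bar w\le3/4$ with probability at least $1-4/B\ge1/2$. Conditioning on this event at most doubles $h$. Altogether,

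$$\frac B{32}\Bigl(\frac\theta3\Bigr)^{2k}-(k+1)\le I(\theta)\le B\Bigl(\frac\theta2\Bigr)^{2k}+\ln4 .$$

Factors that are polynomial in $k$ become bounded after taking the root of order $2k$. This proves (e).

The last assertion of the theorem follows from Theorems 3.1 and 3.2. □

## 5. Concluding remarks

For the balanced error counted up to the names of the classes, and whenever $\tau\ell\le1$, the order of the minimax risk depends on the family of rules only through its VC dimension. It depends on the knowledge about the concentrations only through the function $I$. Different kinds of incomplete supervision can thus be compared by a calculation with two coins.

We do not know whether the term $\tau^2\ell$ in Theorem 3.2 can be removed. The estimator (3) need not be efficiently computable. Finally, our bounds are uniform over all pairs of distributions. For well-separated classes or smooth densities, such as those in [11], faster rates may be possible, and we have not determined them for a general set $\mathcal W$.
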